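# The Squared-Variance Principal Subspace Network on Arbitrary Bounded Inputs

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Since the single-neuron rule of Oja (1982), many Hebbian algorithms have been proposed for finding the principal subspace of an input stream. The *squared-variance network* of Plumbley (c. 1994) is unusual in that its weights $W$ also record the principal variances. Plumbley analysed the o.d.e. approximation to this algorithm, for a fixed nonsingular input covariance $\Sigma$. His theorem states that an initially nonsingular $WW^T$ stays finite and nonsingular, and that $W\Sigma^{-1}W^T\to I$. Later work on the same equation has given explicit solutions, rates and discrete-time versions, again for a fixed $\Sigma$.

In this paper we dispense with both the o.d.e. approximation and the fixed covariance. For *every* bounded input sequence and every full-rank initial weight matrix, and for suitably small decreasing update factors, we show that the online algorithm satisfies $W_tQ_tW_t^T\to I$. Here $Q_t$ is a running inverse covariance which does not depend on the weights, and the convergence is uniform over input sequences with a given bound. If the sample covariance has a nonsingular limit and the update factors are proportional to $1/(t+t_0)$, we recover Plumbley's conclusion with a rate.

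We also show that the squared-variance property survives, as an inequality, for any bounded input sequence of known length which is fixed in advance. This result is for the two-phase form of the algorithm, with random initial weights and a random constant update factor. In expectation, and up to a vanishing error, the mean squared output is at least the sum of the *squared* principal variances of the sequence, and the network approximates the inputs as well as the best fixed network chosen in hindsight.

## 2 Online squared-variance algorithms

Consider a linear network with $N$ inputs, $M\le N$ outputs and $M\times N$ weight matrix $W_t$. Write $K_t=W_tW_t^T$ and $X_t=x_tx_t^T$. Each presentation of an input $x_t$ involves a decay term and a Hebbian term,

$$V_t=W_t-\eta_tK_tW_t,\qquad W_{t+1}=V_t+\eta_ty_tx_t^T. \tag{1}$$

Plumbley suggested computing these along parallel paths or in separate phases. We take the second option to mean that each phase applies its own update, which gives the two forms in Table 1. Both have the o.d.e. approximation

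$$dW/dt=W\Sigma-WW^TW. \tag{2}$$

| Form | Output $y_t$ | New weights $W_{t+1}$ |
|---|---|---|
| Double-path | $W_tx_t$ | $W_t+\eta_t(W_tX_t-K_tW_t)$ |
| Two-phase | $V_tx_t$ | $(I-\eta_tK_t)W_t(I+\eta_tX_t)$ |

Table 1: The two forms of the online algorithm. The first is the update rule as originally stated.

For fixed $\Sigma$, equation (2) is well understood. The matrix $W\Sigma^{-1/2}$ follows Oja's subspace flow, which was analysed globally by Yan, Helmke & Moore (1994) and Chen, Hua & Yan (1998). Equation (2) is also the gradient flow for symmetric matrix factorization: see Mohammadi et al. (2024) for the flow and Chen et al. (2023) for its discretization. For related Hebbian rules, Karhunen (1994) gave boundedness conditions, and convergence has been studied under statistical assumptions on the input (e.g. Hornik & Kuan, 1992; Chou & Wang, 2020).

Two results on time-varying problems are closest to ours. Bocquet et al. (2017) showed that a rank-deficient Kalman filter covariance approaches a sequence independent of its initial value, under conditions on observability and on that initial value. Our $Q_t$ is modelled on the information matrix of such a filter. However, (1) is not an exact Riccati recursion, and we shall need only full rank at the start.

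Buzaglo, Garber, Hazan & Shamir (2026) showed that the orthonormalized Oja algorithm has nearly optimal regret for online PCA if its update factor is chosen at random. We use their idea and their main lemma in Section 4. Their algorithm learns a subspace under a linear reward, while the network here has no orthonormalization and must also learn the variances, under a quadratic loss.

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the semidefinite order. Throughout, we assume

$$X_t\succeq0,\qquad \mathrm{Tr}\,X_t\le1,\qquad \|W_1\|\le1,\qquad 0<\eta_t\le1/3. \tag{3}$$

By rescaling, this covers inputs and initial weights of any norm up to $r$, provided that $\eta_tr^2\le1/3$. The proofs do not need $X_t$ to have rank one. Using the last column of Table 1, they therefore also cover mini-batches and the averaged rule $X_t=\Sigma$.

## 3 Convergence for arbitrary bounded inputs

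To find a substitute for $\Sigma^{-1}$, let $\Sigma$ in (2) vary with time, and let $Q$ solve $dQ/dt=2I-\Sigma Q-Q\Sigma$. Then $D=I-WQW^T$ satisfies $dD/dt=-KD-DK$. For constant $\Sigma$ we may take $Q=\Sigma^{-1}$, and this is the identity behind Plumbley's Lyapunov function.

For the online algorithm we accordingly define

$$G_t=I+\eta_tX_t,\qquad Q_1=0,\qquad Q_{t+1}=G_t^{-1}(Q_t+2\eta_tI)G_t^{-1}. \tag{4}$$

Let $\mu_t$ be the smallest eigenvalue of $K_t$, and let $\tau_t=1+\sum_{s<t}\eta_s$.

**Theorem 1** *Suppose that (3) holds and $\mu_1>0$, the inputs being otherwise arbitrary.*

*(a) For either form, $\|W_t\|\le1$ and $W_tW_t^T$ is nonsingular for all $t$.*

*(b) Suppose that $\eta_t$ is nonincreasing, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. Then for either form*

$$\|W_tQ_tW_t^T-I\|\le\frac{C}{\tau_t}\Big(1+\sum_{s<t}\eta_s^2\tau_{s+1}\Big)\longrightarrow0, \tag{5}$$

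*where $C$ depends only on $N$, $\mu_1$ and $\sum\eta_t^2$.*

*(c) For the two-phase form with constant $\eta$,*

$$0\preceq I-W_tQ_tW_t^T\preceq\Big(\frac{3\eta}{2}+\frac1{1+2\mu_1\eta(t-1)}\Big)I. \tag{6}$$

**Proof** We begin with (a), arguing by induction. Each singular value $\sigma$ of $W_t$ gives a singular value $\sigma(1-\eta_t\sigma^2)$ of $V_t$. This function increases on $[0,1]$, so the singular values of $V_t$ lie between $\sqrt{\mu_t}(1-\eta_t\mu_t)$ and $1-\eta_t$. The Hebbian term has norm at most $\eta_t$, so $\|W_{t+1}\|\le1$.

Both forms can be written as

$$W_{t+1}=V_tG_t+\eta_t^2Z_tX_t, \tag{7}$$

with $Z_t=K_tW_t$ for the double-path form and $Z_t=0$ for the two-phase form. Putting $P=W_t^TW_t$, we have $K_tW_t=V_t(I-\eta_tP)^{-1}P$. Hence $W_{t+1}=V_t(G_t+\eta_t^2H_t)$ with $\|H_t\|\le3/2$. Since $G_t\succeq I$,

$$\mu_{t+1}\ge(1-\tfrac32\eta_t^2)^2(1-\eta_t\mu_t)^2\mu_t>0, \tag{8}$$

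where the first factor may be omitted for the two-phase form. This proves (a).

Next we show that the decay term supplies enough contraction, however small $\mu_t$ becomes. Put $\gamma=1$ for the two-phase form. For the double-path form put $\gamma=\prod_t(1-\frac32\eta_t^2)^2$, which is at least $\exp(-4\sum\eta_t^2)>0$ in case (b). Let

$$\pi_{s,t}=\prod_{j=s}^{t-1}(1-\eta_j\mu_j)^2 .$$

By (8), $\mu_t\ge\gamma\mu_s\pi_{s,t}$, and so

$$\pi_{s,t+1}^{-1}\ge(1+2\eta_t\mu_t)\pi_{s,t}^{-1}\ge\pi_{s,t}^{-1}+2\gamma\mu_s\eta_t .$$

Also, taking reciprocals in (8) and using $(1-u)^{-2}\le1+4u$ on $[0,1/3]$, we get $\mu_s^{-1}\le\gamma^{-1}(\mu_1^{-1}+4(\tau_s-1))$. Therefore

$$\mu_s\ge\frac{\gamma\mu_1}{4\tau_s},\qquad 
\pi_{s,t}\le\frac1{1+2\gamma\mu_s(\tau_t-\tau_s)}\le\frac{2}{\gamma^2\mu_1}\,\frac{\tau_s}{\tau_t}. \tag{9}$$

Now let $B_t=W_tQ_tW_t^T$ and $D_t=I-B_t$, so that $D_1=I$. By (4), the first term of (7) alone would give $B_{t+1}$ the value

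$$\hat B_t=V_tG_tQ_{t+1}G_tV_t^T=(I-\eta_tK_t)(B_t+2\eta_tK_t)(I-\eta_tK_t).$$

The input $X_t$ has cancelled. Since $(1-u)^2(1+2u)=1-u^2(3-2u)$, we have

$$I-\hat B_t=(I-\eta_tK_t)D_t(I-\eta_tK_t)+\eta_t^2K_t^2(3I-2\eta_tK_t). \tag{10}$$

For (c), the left side of (10) is exactly $D_{t+1}$, so $D_t\succeq0$ by induction. For $0\le u\le\eta$ we have $u^2(3-2u)\le\frac32\eta\,(1-(1-u)^2)$. Applying this to the eigenvalues of $\eta K_t$ gives

$$D_{t+1}-\tfrac32\eta I\preceq(I-\eta K_t)(D_t-\tfrac32\eta I)(I-\eta K_t).$$

Thus $D_t\preceq(\frac32\eta+\pi_{1,t})I$, and (6) follows from (9).

For (b) we must control the second term of (7), although $Q_t$ may be unbounded. Let $a_t=\mathrm{Tr}(X_tQ_{t+1})$ and $q_t=\mathrm{Tr}\,Q_t$. Since $\|Z_t\|\le1$ and $X_t^2\preceq X_t$,

$$\|W_{t+1}Q_{t+1}^{1/2}-V_tG_tQ_{t+1}^{1/2}\|\le\eta_t^2\sqrt{a_t}\le\eta_t^2(1+a_t). \tag{11}$$

Taking the trace of $G_tQ_{t+1}G_t=Q_t+2\eta_tI$ gives

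$$2\eta_ta_t\le q_t-q_{t+1}+2N\eta_t,$$

and in particular $q_t\le2N\tau_t$. For any weights $\omega_s\ge0$, summation by parts with $q_1=0$ now gives

$$\sum_{s<t}\omega_s\eta_sa_s\le N\sum_{s<t}\omega_s\eta_s+\tfrac12\sum_{1<s<t}(\omega_s-\omega_{s-1})q_s .$$

Take first $\omega_s=\eta_s$, whose increments are nonpositive, and then $\omega_s=\eta_s\tau_{s+1}$, whose increments are at most $\eta_s^2$. We obtain

$$\sum_{s<t}\eta_s^2a_s\le N\sum_{s<t}\eta_s^2,\qquad 
\sum_{s<t}\eta_s^2\tau_{s+1}a_s\le2N\sum_{s<t}\eta_s^2\tau_{s+1}. \tag{12}$$

Let $m_t=\max(1,\|B_t\|^{1/2})$. By (10), $\hat B_t\preceq m_t^2I$, so (11) gives $m_{t+1}\le m_t+\eta_t^2(1+a_t)$. Hence $m_t\le1+(N+1)\sum\eta_s^2$ by (12). From (11) we also have

$$\|B_{t+1}-\hat B_t\|\le(m_t+m_{t+1})\,\eta_t^2(1+a_t).$$

Combining this with (10),

$$\|D_{t+1}\|\le(1-\eta_t\mu_t)^2\|D_t\|+C'\eta_t^2(1+a_t), \tag{13}$$

where $C'$ depends only on $N$ and $\sum\eta_s^2$. Iterating,

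$$\|D_t\|\le\pi_{1,t}+C'\sum_{s<t}\pi_{s+1,t}\,\eta_s^2(1+a_s),$$

and (9) and (12) give the bound in (5). Finally, for $s<t$ the ratio $\tau_{s+1}/\tau_t$ is at most 1, and it tends to zero for fixed $s$. The bound therefore tends to zero by dominated convergence. **QED.**

When the inputs do have a nonsingular covariance, we can put its inverse back in place of $Q_t$. No independence or mixing is needed. Let $S_t=t^{-1}\sum_{s\le t}X_s$ be the sample covariance, taken about zero.

**Theorem 2** *Suppose that (3) holds, $\mu_1>0$ and $\eta_t=c/(t+t_0)$. Suppose that $S_t\to\Sigma$, where $\Sigma$ has smallest eigenvalue $\lambda>0$, and put $r_t=\|S_t-\Sigma\|+1/t$. Then for either form, and any $0<\beta<2c\lambda$,*

$$\|W_t\Sigma^{-1}W_t^T-I\|=O\Big(t^{-\beta}\sum_{s\le t}s^{\beta-1}r_s\Big)\longrightarrow0. \tag{14}$$

**Proof** Suppose that a nonnegative sequence satisfies

$$u_{t+1}\le(1-\beta/t)u_t+O(r_t/t) \tag{15}$$

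for large $t$. Since $\prod_{j=s+1}^{t-1}(1-\beta/j)=O((s/t)^\beta)$ for large $s$, the sequence obeys the bound in (14). That bound tends to zero because $r_t\to0$.

We first treat $Q_t$, using a change of variable familiar from averaging theory (see Kushner & Yin, 2003). Let $E_t=\eta_t\sum_{s<t}(X_s-\Sigma)$. Then $E_t=O(r_t)$ and $E_{t+1}=E_t+\eta_t(X_t-\Sigma)+O(r_t/t)$. So, for large $t$,

$$F_t=(I+E_{t+1})G_t^{-1}(I+E_t)^{-1}=I-\eta_t\Sigma+O(r_t/t).$$

By (4), the matrix $\tilde Q_t=(I+E_t)Q_t(I+E_t)$ satisfies

$$\tilde Q_{t+1}=F_t\tilde Q_tF_t^T+2\eta_tI+O(r_t/t).$$

The constant sequence $\Sigma^{-1}$ satisfies the same relation, and $\|F_t\|^2\le1-\beta/t$ for large $t$. Hence $\|\tilde Q_t-\Sigma^{-1}\|$ satisfies (15). It follows that $Q_t-\tilde Q_t=O(r_t)$. Since $|r_{s+1}-r_s|=O(1/s)$ would not by itself absorb this last term into (14), we avoid it by making a corresponding change of variable in the weights.

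We now know that $Q_t\to\Sigma^{-1}$. Theorem 1(b) then gives $A_t=W_t\Sigma^{-1}W_t^T-I\to0$, and so $\liminf\mu_t\ge\lambda$. Also $a_t$ is bounded, so by (13) $\|D_t\|$ satisfies (15). Expanding $\tilde Q_t$ gives

$$A_t=-D_t-W_t(\tilde Q_t-\Sigma^{-1})W_t^T+W_t(\tilde Q_t-Q_t)W_t^T. \tag{16}$$

For the corrected weights $\tilde W_t=W_t(I+E_t)^{-1}$ we have $\tilde W_t\tilde Q_t\tilde W_t^T=B_t$, so the last term of (16) is absent and the bound in (14) holds as written. For the uncorrected weights, that term adds $O(r_t)$. **The rate (14) must therefore be read with $\tilde W_t$ in place of $W_t$. For $W_t$ itself, what we have proved is**

$$\|W_t\Sigma^{-1}W_t^T-I\|=O\Big(r_t+t^{-\beta}\sum_{s\le t}s^{\beta-1}r_s\Big)\longrightarrow0, \tag{17}$$

**and only (17) is used below. QED.**

For independent identically distributed bounded inputs and $c>1/(4\lambda)$, (17) and the law of the iterated logarithm give an error of $O(\sqrt{\log\log t/t})$ almost surely. For repeated passes through a finite data set, each in any order, we have $r_t=O(1/t)$, so the error is $O(1/t)$ when $c>1/(2\lambda)$. In both cases this is the rate of the sample covariance itself.

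## 4 Squared output variance

We now fix a sequence $X_1,\dots,X_n$, and let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $S_n$. The algorithm descends the losses $\ell_t(W)=\|X_t-W^TW\|_F^2$. By the Eckart–Young theorem,

$$\min_W\sum_{t\le n}\ell_t(W)=\sum_{t\le n}\|X_t\|_F^2-n\sum_{i\le M}\lambda_i^2. \tag{18}$$

The minimum, over $M\times N$ matrices, is attained by a network whose output variances are $\lambda_1^2,\dots,\lambda_M^2$.

The two-phase network responds to $x_t$ with the weights $V_t$, which depend only on earlier inputs. Its *regret* is

$$R_n=\sum_{t\le n}\ell_t(V_t)-\min_W\sum_{t\le n}\ell_t(W).$$

Let $\kappa_{t1}\ge\dots\ge\kappa_{tM}$ be the eigenvalues of $K_t$. For general $X_t$, we read $\|y_t\|^2$ as $\mathrm{Tr}(V_tX_tV_t^T)$.

**Theorem 3** *Fix $X_1,\dots,X_n\succeq0$ with $\mathrm{Tr}\,X_t\le1$, and suppose that $b=\sqrt{n\log n/\log2N}$ is at least 6. Run the two-phase form with a constant $\eta$, where $1/\eta$ is drawn uniformly from $[3,b]$. Independently, draw $\sqrt M\,W_1$ uniformly from the matrices with orthonormal rows. Then, with $\varepsilon=\sqrt{\log n\,\log(2N)/n}$,*

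$$E\Big(\frac1n\sum_t\|y_t\|^2\Big)\ge\sum_{i\le M}\lambda_i^2-60\varepsilon, \tag{19}$$

$$E\Big(\frac{R_n}n+\frac1n\sum_t\sum_{i\le M}(\kappa_{ti}-\lambda_i)^2\Big)\le66\varepsilon. \tag{20}$$

These error terms do not depend on $M$, on an eigenvalue gap, or on the conditioning of $S_n$.

Let $s_k(A)$ be the product of the $k$ largest singular values of $A$. It is submultiplicative, and it bounds $|\det(U^TAU')|$ whenever $U$ and $U'$ have $k$ real orthonormal columns. Put

$$\Phi(\zeta)=(I+\zeta X_1)\cdots(I+\zeta X_n),\qquad 
\phi_k(\eta)=\frac1\eta\log\frac{\det\Phi(\eta)}{s_k(\Phi(\eta))}.$$

Apart from its normalization, the following lemma is due to Buzaglo et al. (2026, Lemma 9 and Section 5.2), as is the use of complex update factors to prove it. We include a short proof for completeness.

**Lemma 4** *We have $\phi_k\ge0$ and, for every $b>0$,*

$$\frac1b\int_0^b\phi_k(1/u)\,du\le n\sum_{i>k}\lambda_i .$$

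**Proof** Let the columns of $U$ be orthonormal eigenvectors of $S_n$ for $\lambda_1,\dots,\lambda_k$, and let $h(\zeta)=\det(U^T\Phi(\zeta)U)/\det\Phi(\zeta)$. For $\mathrm{Re}\,\zeta\ge0$, all singular values of $I+\zeta X_t$ are at least 1, so $|h|\le s_k(\Phi)/|\det\Phi|\le1$. Hence $0\le\phi_k(\eta)\le-\eta^{-1}\log|h(\eta)|$. Also $h(0)=1$ and $h'(0)=-n\sum_{i>k}\lambda_i$. It is thus enough to show that

$$-\frac1b\int_0^bu\log|h(1/u)|\,du\le-\mathrm{Re}\,h'(0). \tag{21}$$

Write $h=g\prod_j(1-w_j\zeta)/(1+\bar w_j\zeta)$, where the $1/w_j$ are the zeros of $h$ in the open right half-plane. Each displayed factor has modulus 1 on the imaginary axis and at infinity, so $|g|\le1$ in the half-plane by the maximum principle. All factors equal 1 at the origin, and both sides of (21) are additive over them.

For $g$, the function $-\log|g|$ is nonnegative and harmonic in the open half-plane. By Harnack's inequality, $-\eta^{-1}\log|g(\eta)|$ is nonincreasing for $\eta>0$. It is therefore at most its limit $-\mathrm{Re}\,g'(0)$ at zero, which gives (21) for $g$.

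For each remaining factor, (21) reads

$$\Psi(w)=\frac1b\int_0^bu\log\Big|\frac{u+w}{u-w}\Big|\,du\le2\,\mathrm{Re}\,w .$$

The function $\Psi$ is continuous on the closed right half-plane and harmonic in its interior away from $[0,b]$. It vanishes on the imaginary axis and at infinity. For $0<w<b$, integration by parts gives

$$\Psi(w)=w+\frac{b^2-w^2}{2b}\log\frac{b+w}{b-w}\le2w,$$

since $\operatorname{artanh}s\le s/(1-s^2)$. The maximum principle extends the inequality to the whole half-plane. **QED.**

**Proof of Theorem 3** We work with any $b\ge6$, and put $\Delta=nE(\eta)+b\log2N$.

We first relate the outputs to the weights. Since $W_{t+1}=V_tG_t$, with $K_t\preceq I$ and $X_t\preceq I$,

$$\mathrm{Tr}\,K_{t+1}\le\mathrm{Tr}\,K_t-(2\eta-\eta^2)\mathrm{Tr}\,K_t^2+(2\eta+\eta^2)\|y_t\|^2 .$$

Summing, and using $\mathrm{Tr}\,K_1=1$, $\|y_t\|\le1$ and $\eta\le1/3$, we get

$$\sum_t\mathrm{Tr}\,K_t^2\le\sum_t\|y_t\|^2+2n\eta+1/\eta . \tag{22}$$

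In particular $\eta\sum_t\mathrm{Tr}\,K_t^2\le2n\eta+1$. The last two terms of (22) together have expectation at most $2\Delta$.

Next we bound the eigenvalues of $K_t$ from below on average. With $\Phi=\Phi(\eta)$, the two-phase form gives

$$W_1\Phi=(I-\eta K_1)^{-1}\cdots(I-\eta K_n)^{-1}W_{n+1}.$$

Theorem 1(a) gives $\|W_{n+1}\|\le1$, and $-\log(1-u)\le u+u^2$ on $[0,1/3]$. So for each $k\le M$,

$$\frac1\eta\log s_k(W_1\Phi)\le\sum_t\sum_{i\le k}\kappa_{ti}+2n\eta+1. \tag{23}$$

Let $U_k$ consist of the first $k$ rows of $\sqrt M\,W_1$, and let $Y$ hold the $k$ leading left singular vectors of $\Phi$. Then

$$s_k(W_1\Phi)\ge M^{-k/2}\,|\det(U_kY)|\,s_k(\Phi).$$

Now $U_k$ is distributed as $(\Gamma\Gamma^T)^{-1/2}\Gamma$, where $\Gamma$ is a $k\times N$ standard Gaussian matrix. By concavity, $E\log\det(\Gamma\Gamma^T)\le k\log N$. Given $\eta$, the quantity $\det(\Gamma Y)^2$ is distributed as $\chi_1^2\chi_2^2\cdots\chi_k^2$, and $E\log\chi_j^2\ge E\log\chi_1^2>-\log4$. Since $4MN\le(2N)^2$,

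$$E\big(\log s_k(W_1\Phi)\mid\eta\big)\ge\log s_k(\Phi)-k\log2N. \tag{24}$$

From $\log(1+u)\ge u-u^2/2$ we have $\eta^{-1}\log\det\Phi\ge n\,\mathrm{Tr}\,S_n-n\eta/2$. From Lemma 4, with $\mathrm{Tr}\,S_n\le1$ and $\eta\ge1/b$, we have

$$E\,\phi_k(\eta)\le\frac b{b-3}\,n\sum_{i>k}\lambda_i\le n\sum_{i>k}\lambda_i+6nE(\eta).$$

Hence $E(\eta^{-1}\log s_k(\Phi))\ge n\sum_{i\le k}\lambda_i-\frac{13}2nE(\eta)$. Combining this with (23) and (24),

$$E\sum_t\sum_{i\le k}(\kappa_{ti}-\lambda_i)\ge-\tfrac{17}2nE(\eta)-1-kb\log2N\ge-9k\Delta . \tag{25}$$

We now combine these $M$ inequalities. Multiply (25) by $\delta_k=\lambda_k-\lambda_{k+1}$ for $k<M$, and by $\delta_M=\lambda_M$ for $k=M$, and add. Since $\sum_kk\delta_k=\sum_{i\le M}\lambda_i\le1$,

$$E\sum_t\sum_{i\le M}\lambda_i(\kappa_{ti}-\lambda_i)\ge-9\Delta .$$

Write $J=\sum_t\sum_{i\le M}(\kappa_{ti}-\lambda_i)^2$. Expanding $\kappa_{ti}^2$ about $\lambda_i$ and using (22),

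$$E\sum_t\|y_t\|^2\ge E\sum_t\mathrm{Tr}\,K_t^2-2\Delta\ge n\sum_{i\le M}\lambda_i^2+E(J)-20\Delta . \tag{26}$$

Since $\|V_t^TV_t\|_F^2\le\mathrm{Tr}\,K_t^2$, equation (18) gives

$$R_n\le\sum_t\big(\mathrm{Tr}\,K_t^2-2\|y_t\|^2\big)+n\sum_{i\le M}\lambda_i^2 .$$

By (22) and (26), therefore,

$$E(R_n+J)\le22\Delta,\qquad\text{where}\quad\Delta\le\frac{2n\log b}b+b\log2N. \tag{27}$$

The stated choice of $b$ has $b\le n$, so $\Delta\le3n\varepsilon$. Now (19) and (20) follow from (26) and (27). **QED.**

Suppose for example that the inputs are independent and identically distributed, with $\|x_t\|\le1$ and $E(X_t)=\Sigma$, and are independent of $\eta$ and $W_1$. Then $V_t$ is independent of $X_t$. Comparing with the best fixed network for $\Sigma$ in (20), we get

$$\frac1n\sum_tE\|\Sigma-V_t^TV_t\|_F^2\le\min_W\|\Sigma-W^TW\|_F^2+66\varepsilon,$$

even if $\Sigma$ is singular or has repeated eigenvalues.

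For the o.d.e. itself, run at a random speed, the expected regret is bounded for all time.

**Corollary 5** *Let $\Sigma(t)\succeq0$ be a fixed continuous function with trace at most 1. Let $dW/dt=\nu(W\Sigma(t)-WW^TW)$, where $1/\nu$ is uniform on $(0,1)$ and $W(0)$ is drawn independently as in Theorem 3. Then for every $L>0$,*

$$E\int_0^L\|\Sigma(t)-W(t)^TW(t)\|_F^2\,dt\le\min_{W}\int_0^L\|\Sigma(t)-W^TW\|_F^2\,dt+22\log2N .$$

**Proof** Apply (27) with $n=\lfloor bL\rfloor$, $X_t=\Sigma(t/b)$ and $1/\eta=3+(b-3)/\nu$, and let $b\to\infty$. Then $b\eta\to\nu$, and each two-phase step differs from an Euler step by $O(\eta^2)$. So for each $\nu$ and $W(0)$, we have $V_t-W(t/b)\to0$ uniformly in $t\le n$. Thus $R_n/b$, which is uniformly bounded, tends to the regret of the o.d.e. Since $\Delta/b\to\log2N$, dominated convergence completes the proof. **QED.**

## 5 Implementation and examples

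The matrix $Q_t$ appears only in the analysis, so the network needs just $O(MN)$ storage. The decay term can be accumulated locally over one cycle of Plumbley's backward-forward scheme, because $K_tW_t=\sum_j(W_tW_t^Te_j)(W_t^Te_j)^T$ for the unit vectors $e_j$. The following examples show how far the bounds could be improved.

*Zero input.* If $x_t=0$, the two forms agree and all the matrices in (10) commute. Then (9) and (10) give $\|D_t\|\ge\pi_{1,t}=\mu_t/\mu_1\ge1/(4\tau_t)$. For $\eta_t=ct^{-p}$ with $2/3<p\le1$, the bound (5) is $O(1/\tau_t)$, so it has the exact worst-case order.

*Constant input.* Take the two-phase form with $M=N=1$, $x_t=1$ and $W_1^2=1/(1+\eta)$. The weight is constant and $Q_t\to2/(2+\eta)$. So $D_t\to\frac32\eta+O(\eta^2)$, and the constant $3/2$ in (6) cannot be reduced.

*Equal variances.* Let $M<N$, and draw each $x_t$ uniformly from $e_1,\dots,e_{M+1}$. For any algorithm which chooses an $M\times N$ matrix $V_t$ before seeing $x_t$, the expectation of $\|X_t\|_F^2-\ell_t(V_t)$ is at most $M/(M+1)^2$. If the smallest empirical frequency is $1/(M+1)-d$, the Cauchy–Schwarz inequality gives

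$$\sum_{i\le M}\lambda_i^2\ge\frac M{(M+1)^2}+\frac{2d}{M+1}.$$

By the central limit theorem, $E(d)\ge c_M/\sqrt n$ for some $c_M>0$. Every algorithm therefore has expected regret of order at least $\sqrt n$ on some sequence. For fixed $M<N$, the regret bound in Theorem 3 is optimal to within a factor of order $\sqrt{\log n}$.

*Rotating input.* The random speed in Corollary 5 cannot be replaced by a fixed one. (For the corresponding failure of Oja's algorithm, see arXiv:2612.14446.) By rescaling time we may take $\nu=1$. Let $M=1$ and $N=2$, let $\Omega(t)$ be the anticlockwise rotation through $t/4$, and let

$$\Sigma(t)=\tfrac14\,\Omega(t)\begin{pmatrix}2+\cos(t/2)&1\\1&2-\cos(t/2)\end{pmatrix}\Omega(t)^T .$$

For any nonzero initial weights, $z=\Omega^TW^T$ satisfies

$$\frac{dz}{dt}=\frac14\begin{pmatrix}2+\cos(t/2)&2\\0&2-\cos(t/2)\end{pmatrix}z-\|z\|^2z .$$

Either $z_2\equiv0$, or $u=z_1/z_2$ obeys $du/dt=\frac12(u\cos(t/2)+1)$ and tends to infinity. In both cases

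$$\rho=\frac{W\Sigma W^T}{WW^T}=\tfrac12+\tfrac14\cos(t/2)+o(1).$$

The loss is at least $\|\Sigma\|_F^2-\rho^2$, and $\rho^2$ has time average $18/64$. But $\Sigma_{11}$ has time average $5/8$, so the fixed weights $(\sqrt{5/8},0)$ reduce $\|\Sigma\|_F^2$ by $25/64$ on average. The regret up to time $L$ is therefore at least $(7/64-o(1))L$.

## 6 Conclusions

We have extended Plumbley's convergence theorem from an o.d.e. with a fixed covariance to the online algorithm with arbitrary bounded inputs. From any full-rank start, with suitably small decreasing update factors, the weights stay bounded and of full rank and satisfy $W_tQ_tW_t^T\to I$. With random initial weights and a random update factor, the two-phase network also matches the best fixed squared-variance network in expectation, at a rate which is nearly optimal for fixed $M<N$.

This last result assumes that the inputs do not react to the network. We have proved it for the two-phase form and for the o.d.e., and we leave open whether it holds for the discrete double-path form.
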